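# Optimal change-point estimation in the frequency domain

Claude

*Autonomous unpublished manuscript*

**Summary**

This paper determines how accurately a change in mean, possibly accompanied by a change in variance, can be located from the periodogram alone. For a series of length $T$, the optimal rate for the relative location is $T^{3/4}$. It drops to $T^{2/3}$ if the change may occur at the midpoint. Explicit estimators attain both rates for linear processes with finite variance. A further scoring step gives an asymptotically normal estimator, which attains the exact minimax constant in Gaussian white noise. The least squares estimator of Terdik, Fotopoulos and Jandhyala (2016), for which the rate $T$ was stated, is shown to have the exact rate $T^{1/2}$.

*Key words and phrases:* periodogram; change-point; Gauss-Newton step; Rice distribution; local asymptotic normality.

## 1. Introduction

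A shift in the mean of a time series leaves an oscillating trace in the periodogram, and the period of the oscillation reveals the time of the shift. Terdik, Fotopoulos and Jandhyala (2016), cited below as TFJ, built an estimator on this fact. For independent data they fit the expected periodogram by least squares, and so estimate the average variance $\sigma^2$, the squared shift $\mu^2$ and the relative location $\lambda\in(0,1/2)$. Their Theorems 3.1 and 3.2 state consistency and joint asymptotic normality, with rates $T^{1/2}$, $T$ and $T$, under at least four moments.

The last two rates are incorrect. Their derivation gives every periodogram ordinate the variance $\sigma^4$, whereas the first ordinates, which dominate the fit, have variances of order $T$. We show that the true rate is $T^{1/2}$ for both parameters. This leaves open how much the periodogram can reveal about $\lambda$.

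We answer that question. The rate $T^{3/4}$ is attainable with two moments and under serial dependence, and no estimator based on the periodogram has a better minimax rate. With more than $8/3$ moments we obtain a normal limit at this rate. In Gaussian white noise its variance is the smallest possible, and the formula for it depends on whether $\lambda$ is rational. In the setting of TFJ, the accompanying estimators of $\sigma^2$ and $\mu^2$ are asymptotically equivalent to the usual ones computed with a known change-point.

When the series itself is available, the rate $T$ is classical (Hinkley, 1970; Bai, 1994). Spectral methods that compare periodograms of subsamples, such as Lavielle and Ludeña (2000) and Casini and Perron (2021), also use the time order. Our lower bound therefore measures the loss from discarding the Fourier phases. Goldenshluger, Tsybakov and Zeevi (2006) give minimax rates for a different indirect problem, in which the jump is observed through a convolution. Xia and Xu (2026) prove deterministic stability bounds for recovering intervals from Fourier magnitudes. It is known from work on long memory that a level shift dominates the noise up to about the $\sqrt T$-th Fourier frequency (Perron and Qu, 2010; McCloskey and Perron, 2013). Frequencies of that order turn out to carry the information on $\lambda$. We extract it by Le Cam's one-step method, using the Rice likelihood familiar from magnetic resonance imaging (Sijbers et al., 1998). We know of no earlier optimal rate or efficiency bound for the present problem.

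Section 2 sets out the model and the properties of the periodogram. Section 3 constructs the estimators and proves the main theorems. Section 4 treats least squares. The Appendix contains the limit theory for nonlinear functions of the Fourier coefficients.

## 2. Problem formulation and basic properties

2.1. *The model.* The letters $B$ and $A$ label the segments $0\le t<\tau$ and $\tau\le t<T$. On segment $s$, let

$$X_t=\mu_s+\sum_{j\in\mathbb Z}\psi_{s,j}\,\varepsilon_{s,t-j},\qquad \sigma_s=\sum_j\psi_{s,j}>0 .$$

The two innovation sequences are independent, and each is i.i.d. with mean 0 and variance 1. The *independent case*, studied by TFJ, has $\psi_{s,j}=0$ for $j\ne0$. Put

$$\lambda_T=\tau/T,\qquad \mu=\mu_B-\mu_A,\qquad \bar\sigma^2=\lambda_T\sigma_B^2+(1-\lambda_T)\sigma_A^2 .$$

The data are the periodogram ordinates

$$I_k=T^{-1}\Big|\sum_{t=0}^{T-1}X_te^{it\omega_k}\Big|^2=I_{T-k},\qquad \omega_k=2\pi k/T,\quad 1\le k\le T/2 .$$

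They are unchanged by time reversal, so we take $\lambda_T\le1/2$. They are also unchanged by a change of sign, so in proofs we take $\mu>0$. We use two sets of conditions.

**(C1)** For a fixed $c_0\in(0,1/4)$, we have $c_0\le\lambda_T\le1/2$, $c_0\le|\mu|\le1/c_0$, $\sigma_s\ge c_0$ and $\sum_j(1+|j|)|\psi_{s,j}|\le1/c_0$.

**(C2)** Condition (C1) holds, only $\tau$ varies with $T$, and $\lambda_T=\lambda+O(T^{-3/4})$ for some $\lambda\in(0,1/2)$.

Condition (C2) includes $\tau=\lfloor\lambda T\rfloor$. Under it, write $\sigma^2=\lambda\sigma_B^2+(1-\lambda)\sigma_A^2$ and $r=|\mu|/\sigma$. Throughout, $T$ is large and $C$ is a constant that may change between occurrences. All $O_p$ bounds derived under (C1) are uniform over that class.

2.2. *The periodogram and its decomposition.* Define

$$d_k=\sqrt T\sin(\pi k/T),\qquad b_k(u)=\sin(\pi ku)/d_k,\qquad b_k=b_k(\lambda_T).$$

For $k\le T/2$ we have $2k/\sqrt T\le d_k\le\pi k/\sqrt T$. Let $\sigma_t=\sigma_s$ and $\varepsilon_t=\varepsilon_{s,t}$ when $t$ is in segment $s$. With $t_0=(\tau-1)/2$, set

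$$N_k=\frac1{\bar\sigma\sqrt T}\sum_t\sigma_t\varepsilon_te^{i(t-t_0)\omega_k},\qquad V=\frac1{T\bar\sigma^2}\sum_t\sigma_t^2\varepsilon_t^2 .$$

For $k,l<T/2$, geometric summation gives $EN_k\bar N_l=\rho_T(k-l)$ and $EN_kN_l=\rho_T(k+l)$, where

$$\rho_T(0)=1,\qquad \rho_T(j)=\frac{\sigma_B^2-\sigma_A^2}{\bar\sigma^2}\,\frac{\sin(\pi j\lambda_T)}{T\sin(\pi j/T)}\quad(0<|j|<T).$$

Hence the vectors $(\sqrt2\operatorname{Re}N_k)$ and $(\sqrt2\operatorname{Im}N_k)$ are uncorrelated with each other, and their covariance matrices are

$$\big(\rho_T(k-l)\pm\rho_T(k+l)\big)_{k,l}.\tag{2.1}$$

By orthogonality of the discrete sines and cosines, the eigenvalues of (2.1) lie between $\min_s\sigma_s^2/\bar\sigma^2$ and $\max_s\sigma_s^2/\bar\sigma^2$. Under (C2), uniformly for $|j|\le C\sqrt T$,

$$\rho_T(j)=\rho(j)+O(T^{-3/4}),\qquad \rho(j)=\int_{-1/2}^{1/2}v(y)\cos(2\pi jy)\,dy .\tag{2.2}$$

Here $v$ has period 1, and equals $\sigma_B^2/\sigma^2$ for $|y|<\lambda/2$ and $\sigma_A^2/\sigma^2$ for $\lambda/2\le|y|\le1/2$.

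**Lemma 2.1.** *Under (C1), the following statements hold.*

1. *We have $I_k=|\mu b_k+\bar\sigma N_k+R_k|^2$, where $(E|R_k|^2)^{1/2}\le C(k/T+T^{-1/2})$. Consequently,*

$$I_k=\mu^2b_k^2+2\mu\bar\sigma b_k\operatorname{Re}N_k+\bar\sigma^2|N_k|^2+Q_k,\qquad E|Q_k|\le C(k/T+1/k).\tag{2.3}$$

*In the independent case $R_k=Q_k=0$.*

2. *For nonrandom real weights $w_k$, $1\le k<T/2$, both $\sum w_k\operatorname{Re}N_k$ and $\sum w_k(|N_k|^2-V)$ have second moment at most $C\sum w_k^2$.*

**Proof.** With the time origin at $t_0$, the normalized Fourier transform of the mean is $\mu b_k$. For a segment $S$ with label $s$,

$$\sum_{t\in S}(X_t-\mu_s)e^{it\omega}=\sum_j\psi_{s,j}e^{ij\omega}\sum_{t\in S-j}\varepsilon_{s,t}e^{it\omega}.$$

Replacing $e^{ij\omega}$ by 1 and $S-j$ by $S$ changes the $j$th term by at most $|\psi_{s,j}|(|j|\omega\sqrt T+\sqrt{2|j|})$ in $L^2$. This bounds $R_k$. The bound on $Q_k$ follows from the Cauchy-Schwarz inequality and $|b_k|\le\sqrt T/(2k)$.

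The first bound in part 2 follows from (2.1). The second sum equals

$$\frac1{T\bar\sigma^2}\sum_{t\ne t'}\sigma_t\sigma_{t'}\varepsilon_t\varepsilon_{t'}\sum_kw_k\cos((t-t')\omega_k).$$

Its second moment is at most $CT^{-1}\sum_{h=0}^{T-1}(\sum_kw_k\cos h\omega_k)^2\le C\sum w_k^2$. □

2.3. *The Rice score.* Let $N$ be standard complex normal, so that its real and imaginary parts are independent with variance $1/2$. For real $a$, the density of $|a+N|$ is $2x\exp\{-x^2-a^2+\Phi(ax)\}$, where

$$\Phi(z)=\log\frac1{2\pi}\int_0^{2\pi}\exp\{2\operatorname{Re}(ze^{i\phi})\}\,d\phi,\qquad z\in\mathbb C\cong\mathbb R^2 .$$

The score and the Fisher information are

$$\ell(a,z)=\frac{\partial}{\partial a}\Phi(az)-2a,\qquad J(a)=E\,\ell(a,a+N)^2 .$$

The score is odd in $a$ and depends on $z$ only through $|z|$. Write $\dot\ell$ for its derivative in the first argument.

**Lemma 2.2.** *The functions $\ell$ and $J$ are smooth, and all their derivatives have polynomial growth. With $\ell$ and $\dot\ell$ evaluated at $(a,a+N)$, the following statements hold.*

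1. *$E\ell=0$, $E\ell^4\le12$ and $J(a)=E[2\ell\operatorname{Re}N]=-E\dot\ell$.*
2. *$J$ is even, and $0<J(a)\le C\min(1,a^2)$ for $a\ne0$.*
3. *For $|\Delta|\le1$, the likelihood ratio of $|a+\Delta+N|$ with respect to $|a+N|$ is $1+\Delta\ell+q$, where $Eq=0$ and $Eq^2\le C\Delta^4$ uniformly in $a$.*

**Proof.** The function $\Phi$ is the cumulant generating function of a bounded centred random vector. Its derivatives of every positive order are therefore bounded, and $\nabla\Phi(0)=0$. This gives the growth statements and $|\ell(a,z)|\le C|a|(1+|z|^2)$.

The likelihood ratio is the conditional expectation of $\exp(2\Delta\operatorname{Re}N-\Delta^2)$ given $|a+N|$. Thus $\ell$ is the conditional expectation of $2\operatorname{Re}N$, and $Eq^2\le e^{2\Delta^2}-1-2\Delta^2$. The remaining moment bounds follow from Jensen's inequality. Differentiating $E\ell=0$ gives $E\dot\ell=-J$. Finally, $E[\ell\,|a+N|^2]=2a$ shows that $J(a)>0$ for $a\ne0$. □

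## 3. Parameter estimation and optimality

The estimators are built in three stages. An estimator is set equal to $1/4$ whenever its formula is undefined.

First, put $Y_k=d_k^2I_k$ and $m=\lfloor T^{2/3}\rfloor$, and take the starting values

$$\tilde\lambda_0=\frac1\pi\arccos\min\Big(1,\sqrt{\frac{Y_2}{4Y_1}}\Big),\qquad \tilde\mu=\frac{\sqrt{Y_1}}{\sin\pi\tilde\lambda_0},\qquad \tilde\sigma^2=\frac1m\sum_{m<k\le2m}I_k .$$

Next, a Gauss-Newton step for the criterion $\sum_{k\le K}k^{-1}(Y_k-\tilde\mu^2\sin^2\pi ku)^2$ is

$$\Lambda_K(u)=u+\frac{\sum_{k\le K}\sin(2\pi ku)\,(Y_k-\tilde\mu^2\sin^2\pi ku)}{\pi\tilde\mu^2\sum_{k\le K}k\sin^2(2\pi ku)} .\tag{3.1}$$

We take two such steps, with $K_1=\lfloor T^{1/3}\rfloor$ and $K_2=\lfloor T^{1/2}\rfloor$:

$$\tilde\lambda_1=\Lambda_{K_1}(\tilde\lambda_0),\qquad \tilde\lambda=\Lambda_{K_2}(\tilde\lambda_1).$$

To cover changes near the midpoint, let $\lambda^\dagger=\tilde\lambda_1$ if $K_1\sin(2\pi\tilde\lambda_0)\ge4$, and otherwise let

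$$\lambda^\dagger=\frac12-\frac{2}{T\tilde\mu^2\tilde\lambda_0}\sum_{k\le m,\ k\text{ even}}(I_k-\tilde\sigma^2).\tag{3.2}$$

Last, let $L=\log T$ and $\mathcal K=\{k:\sqrt T/L\le k\le L\sqrt T\}$. With $\tilde r=\tilde\mu/\tilde\sigma$, $\tilde a_k=\tilde r\,b_k(\tilde\lambda)$ and $\tilde c_k=\cos(\pi k\tilde\lambda)$, define

$$\hat\lambda=\tilde\lambda+\frac{\sum_{k\in\mathcal K}\tilde c_k\,\ell(\tilde a_k,\sqrt{I_k}/\tilde\sigma)}{\tilde r\sqrt T\sum_{k\in\mathcal K}\tilde c_k^2J(\tilde a_k)},\tag{3.3}$$

$$\hat\mu^2=\frac{2}{T\tilde\lambda(1-\tilde\lambda)}\sum_{k\le m}(I_k-\tilde\sigma^2),\qquad \hat\sigma^2=\frac1T\sum_{k=1}^{T-1}I_k-\hat\mu^2\tilde\lambda(1-\tilde\lambda).$$

**Lemma 3.1.** *Under (C1), the following statements hold.*

1. *Both $\tilde\lambda_0-\lambda_T$ and $\tilde\mu-|\mu|$ are $O_p(T^{-1/2})$.*
2. *We have $\tilde\sigma^2=\bar\sigma^2V+O_p(T^{-1/3})$. For any nonrandom $S\subset\{1,\dots,m\}$,*

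$$\sum_{k\in S}(I_k-\tilde\sigma^2)=\mu^2\sum_{k\in S}b_k^2+2\mu\bar\sigma\sum_{k\in S}b_k\operatorname{Re}N_k+O_p(T^{1/3}).\tag{3.4}$$

3. *Let $K\le\sqrt T$ and $\delta\le1/K$ be nonrandom, and let $u$ be any random variable with $u-\lambda_T=O_p(\delta)$. On the event $K|\sin2\pi u|\ge4$,*

$$\Lambda_K(u)-\lambda_T=O_p\big((KT)^{-1/2}+K\delta^2\big).$$

**Proof.** Lemma 2.1 gives $\sqrt{Y_k}=\mu\sin(\pi k\lambda_T)+O_p(T^{-1/2})$ for $k=1,2$. Part 1 follows from $\sin2x=2\sin x\cos x$, since $\lambda_T$ is bounded away from zero.

By Lemma 2.1, (3.4) holds with $\bar\sigma^2V$ in place of $\tilde\sigma^2$ for every $S\subset\{1,\dots,2m\}$. For $S=(m,2m]$ we have $\sum_Sb_k^2=O(T^{1/3})$, which gives the assertion on $\tilde\sigma^2$. Substituting that assertion gives (3.4).

For part 3, let $y_k=Y_k-\mu^2\sin^2(\pi k\lambda_T)$ and $H(u)=\sum_{k\le K}y_k\sin(2\pi ku)$. By (2.3),

$$y_k=2\mu\bar\sigma d_k\sin(\pi k\lambda_T)\operatorname{Re}N_k+\bar\sigma^2d_k^2(|N_k|^2-V)+\bar\sigma^2d_k^2V+d_k^2Q_k .$$

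For $j=0,1$, the contributions of these four terms to $K^{-j}H^{(j)}(\lambda_T)$ are

$$O_p(K^{3/2}T^{-1/2}),\qquad O_p(K^{5/2}/T),\qquad O_p(K^2/T),\qquad O_p(K^2/T).$$

The third bound uses summation by parts: $k^jd_k^2$ increases, and the partial sums of $e^{2\pi ik\lambda_T}$ are bounded. The other three come from Lemma 2.1. Also $\sup|H''|\le CK^2\sum|y_k|=O_p(K^3)$. Taylor's formula now gives $H(u)=O_p(K^{3/2}T^{-1/2}+K^3\delta^2)$.

The numerator in (3.1) equals

$$H(u)+O_p(KT^{-1/2})+(\lambda_T-u)\,\pi\tilde\mu^2\sum_{k\le K}k\sin^2(2\pi ku)+O_p(K^3\delta^2).$$

Since $|\sum_{k\le K}k\cos4\pi ku|\le K/|\sin2\pi u|$, the sum $\sum k\sin^2(2\pi ku)$ is at least $K^2/8$ on the stated event. Dividing proves part 3. □

The first theorem requires only finite variance.

**Theorem 3.1.** *Uniformly over the models satisfying (C1),*

1. *$\tilde\lambda-\lambda_T=O_p(T^{-3/4})$, provided that $\lambda_T\le1/2-c_0$;*
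2. *$\lambda^\dagger-\lambda_T=O_p(T^{-2/3})$, with no further restriction.*

**Proof.** Apply Lemma 3.1(3) with $(K,\delta)=(K_1,T^{-1/2})$ to get $\tilde\lambda_1-\lambda_T=O_p(T^{-2/3})$. Apply it again with $(K_2,T^{-2/3})$ to get $\tilde\lambda-\lambda_T=O_p(T^{-3/4}+T^{-5/6})$. In part 1, the two required events have probability tending to one.

For part 2 it remains to treat (3.2). Let $h=1/2-\lambda_T$. If $h\ge2/K_1$, the probability that (3.2) is used tends to zero uniformly. Suppose then that $h<2/K_1$. We have $b_k^2=T\sin^2(\pi k\lambda_T)/(\pi k)^2+O(1/T)$, and $\sum_{k\ge1}\sin^2(\pi kx)/(\pi k)^2=x(1-x)/2$ on $[0,1]$. Therefore

$$\sum_{k\le m}b_k^2=\frac T2\lambda_T(1-\lambda_T)+O(T^{1/3}),\qquad \sum_{k\le m,\ k\text{ even}}b_k^2=\frac T2\lambda_Th+O(T^{1/3}).\tag{3.5}$$

The second sum is $O(T^{2/3})$. By (3.4) and Lemma 2.1(2), the sum in (3.2) equals $\mu^2T\lambda_Th/2+O_p(T^{1/3})$. Together with Lemma 3.1(1), this gives $\lambda^\dagger=1/2-h+O_p(T^{-2/3})$. □

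The limit law of $\hat\lambda$ involves the constant

$$\mathcal I=\frac{r^3D(\lambda)}{\pi}\int_0^\infty\frac{J(a)}{a^2}\,da,\qquad D(\lambda)=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\cos^2(\pi k\lambda)\,|\sin\pi k\lambda| .\tag{3.6}$$

By equidistribution, $D(\lambda)=2/(3\pi)$ for irrational $\lambda$. If $\lambda$ has denominator $q\ge3$ in lowest terms, the identity $4\cos^2x\sin x=\sin x+\sin3x$ gives

$$D(\lambda)=\frac1{4q}\Big(\cot\frac{\pi}{2q}+\cot\frac{3\pi}{2q}\Big).$$

In both cases $0<\mathcal I<\infty$, by Lemma 2.2.

A change in variance makes the $N_k$ correlated. Its effect is a factor $\kappa$, defined in Lemma A.1 as the limit of an explicit Gaussian variance ratio. This factor does not depend on the innovation laws, and it satisfies

$$\min_s\sigma_s^2/\sigma^2\le\kappa\le\max_s\sigma_s^2/\sigma^2 .\tag{3.7}$$

In particular, $\kappa=1$ when $\sigma_B=\sigma_A$.

**Theorem 3.2.** *Assume (C2) and $E|\varepsilon_{s,0}|^p<\infty$, $s=B,A$, for some $p>8/3$. Then $\sqrt T(\hat\mu^2-\mu^2)$ and $T^{3/4}(\hat\lambda-\lambda_T)$ converge jointly to independent centred normal variables with variances*

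$$\Sigma_{22}=4\mu^2\Big(\frac{\sigma_B^2}{\lambda}+\frac{\sigma_A^2}{1-\lambda}\Big)\qquad\text{and}\qquad\frac\kappa{\mathcal I}.$$

*In the independent case with finite fourth moments,*

$$\begin{pmatrix}\sqrt T(\hat\sigma^2-\sigma^2)\\ \sqrt T(\hat\mu^2-\mu^2)\\ T^{3/4}(\hat\lambda-\lambda_T)\end{pmatrix}\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}\Sigma_{11}&\Sigma_{12}&0\\ \Sigma_{12}&\Sigma_{22}&0\\0&0&\kappa/\mathcal I\end{pmatrix}\right).$$

*Here, with $\xi_s=\sigma_s\varepsilon_{s,0}$, we have $\Sigma_{11}=\lambda\operatorname{Var}\xi_B^2+(1-\lambda)\operatorname{Var}\xi_A^2$ and $\Sigma_{12}=2\mu(E\xi_B^3-E\xi_A^3)$.*

**Proof.** We may take $p\le3$. Put $a_k(u)=\mu b_k(u)/\bar\sigma$, $a_k=a_k(\lambda_T)$, $c_k=\cos(\pi k\lambda_T)$ and

$$U(u)=T^{-1/4}\sum_{k\in\mathcal K}\cos(\pi ku)\,\ell(a_k(u),a_k+N_k).$$

*Step 1: removing the estimated nuisance parameters.* The von Bahr-Esseen (1965) inequality states that $E|\sum\zeta_t|^q\le2\sum E|\zeta_t|^q$ for independent centred variables and $1\le q\le2$. With $q=p/2$ it gives $V-1=O_p(T^{2/p-1})$. Since $p>8/3$, Lemma 3.1 yields

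$$|\tilde\sigma-\bar\sigma|+|\tilde\mu-\mu|=O_p(T^{-1/4-\gamma})\quad\text{for some }\gamma>0 .$$

On $\mathcal K$ we have $|a_k(u)|\le CL$ for all $u$. With probability tending to one, $\max_{\mathcal K}|N_k|\le L$ by Lemma A.2(1), and $\max_{\mathcal K}|R_k|\le1$ because $\sum_{\mathcal K}E|R_k|^2\to0$. All derivatives of $\ell$ used below are then bounded by $L^C$. As $|\mathcal K|\le L\sqrt T$ and $\sum_{\mathcal K}|R_k|=O_p(L^2)$, the mean value theorem gives

$$T^{-1/4}\sum_{\mathcal K}\tilde c_k\ell(\tilde a_k,\sqrt{I_k}/\tilde\sigma)=U(\tilde\lambda)+o_p(1).\tag{3.8}$$

By Theorem 3.1, $\max_{\mathcal K}(|\tilde a_k-a_k|+|\tilde c_k-c_k|)=O_p(L^CT^{-1/4})$. Lemma A.1(2) then shows that

$$T^{-1/2}\sum_{\mathcal K}\tilde c_k^2J(\tilde a_k)\xrightarrow{p}\mathcal I/r^2.\tag{3.9}$$

*Step 2: linearization.* Write $T^{-3/4}U'(\lambda_T)=T^{-1/2}\sum_{\mathcal K}\phi_k(N_k)$, where

$$\phi_k(z)=-\frac{\pi k}{\sqrt T}\sin(\pi k\lambda_T)\,\ell(a_k,a_k+z)+\frac{c_ka_k'(\lambda_T)}{\sqrt T}\,\dot\ell(a_k,a_k+z).$$

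By Lemma 2.2, $E\phi_k(N)=-(r+o(1))c_k^2J(a_k)$ uniformly on $\mathcal K$. Apply Lemma A.2(2) to $f_k=T^{-1/4}(\phi_k-E\phi_k(N))$. Its limiting variance is zero by Lemma A.1(1). Hence $T^{-3/4}U'(\lambda_T)\to-\mathcal I/r$ in probability.

Each differentiation in $u$ contributes a factor of at most $L^C\sqrt T$, so $\sup|U''|=O_p(L^CT^{5/4})$. Theorem 3.1 and Taylor's formula give

$$U(\tilde\lambda)=U(\lambda_T)-(\mathcal I/r)\,T^{3/4}(\tilde\lambda-\lambda_T)+o_p(1).$$

Inserting this, (3.8) and (3.9) into (3.3), we obtain

$$T^{3/4}(\hat\lambda-\lambda_T)=(r/\mathcal I)\,U(\lambda_T)+o_p(1).\tag{3.10}$$

*Step 3: the other two parameters.* Parseval's identity and Lemma 2.1(2), applied to the frequencies above $m$, show that

$$2\bar\sigma\sum_{k\le m}b_k\operatorname{Re}N_k=\sum_t(1_{t<\tau}-\lambda_T)\sigma_t\varepsilon_t+O_p(T^{1/6}).$$

By (3.4) and (3.5),

$$\hat\mu^2\tilde\lambda(1-\tilde\lambda)=\mu^2\lambda_T(1-\lambda_T)+\frac{2\mu}T\sum_t(1_{t<\tau}-\lambda_T)\sigma_t\varepsilon_t+O_p(T^{-2/3}).\tag{3.11}$$

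Since $\tilde\lambda-\lambda_T=o_p(T^{-1/2})$, it follows that

$$\sqrt T(\hat\mu^2-\mu^2)=\frac{2\mu}{\sqrt T}\sum_t\frac{1_{t<\tau}-\lambda}{\lambda(1-\lambda)}\,\sigma_t\varepsilon_t+o_p(1).\tag{3.12}$$

The quantity $T^{-1}\sum_{k=1}^{T-1}I_k$ is the sample variance of the series. In the independent case, expanding it and subtracting (3.11) leaves

$$\sqrt T(\hat\sigma^2-\sigma^2)=T^{-1/2}\sum_t\sigma_t^2(\varepsilon_t^2-1)+o_p(1).\tag{3.13}$$

By Lemmas A.1(2) and A.2(2), $U(\lambda_T)$ is asymptotically $\mathcal N(0,\kappa\mathcal I/r^2)$. It is asymptotically independent of the sum in (3.12) and, under four moments, of every linear combination of the sums in (3.12) and (3.13). The covariances of these two sums converge to the stated $\Sigma_{ij}$. With (3.10), this proves both assertions. □

The next theorem shows that the two rates and the constant $\mathcal I$ cannot be improved.

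**Theorem 3.3.** *Let the observations be independent and Gaussian, with $\sigma_B=\sigma_A=\sigma$ and $\mu\ne0$ known. Let $P_\tau$ be the law of $(I_k)_{1\le k\le T/2}$, and let $\lambda_T^*$ be any sequence of estimators based on these ordinates.*

1. *Let $\lambda\in(0,1/2)$. For every bounded, continuous, even function $w\ge0$ that is nondecreasing on $[0,\infty)$,*

$$\lim_{M\to\infty}\liminf_{T\to\infty}\ \max_{|\tau/T-\lambda|\le MT^{-3/4}}E_\tau\,w\big(T^{3/4}(\lambda_T^*-\tau/T)\big)\ \ge\ E\,w(Z/\sqrt{\mathcal I}),$$

*where $Z$ is standard normal. Equality holds for $\hat\lambda$.*

2. *There is $c>0$ such that, for all large $T$,*

$$\max_{T/4\le\tau\le T/2}P_\tau\big(|\lambda_T^*-\tau/T|\ge cT^{-2/3}\big)\ge1/4 .$$

**Proof.** Under $P_\tau$, the variables $\sqrt{I_k}/\sigma=|a_k+N_k|$, $k<T/2$, are independent, and the $N_k$ are standard complex normal. For even $T$ there is one more independent variable, the modulus of a real normal variable with mean $O(T^{-1/2})$. Its likelihood ratio between any two values of $\tau$ is $1+O(T^{-1/2})$ in $L^2$, so it affects none of the limits below.

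Compare $\tau$ with $\tau'$. Put $\delta=|\tau'-\tau|/T$ and $\Delta_k=r\{b_k(\tau'/T)-b_k(\tau/T)\}$. Then

$$|\Delta_k|\le C\sqrt T\min(\delta,1/k),\qquad \sum\Delta_k^2\le CT\delta,\qquad \sum\Delta_k^4\le CT^2\delta^3.\tag{3.14}$$

In both parts $\delta=o(T^{-1/2})$. By Lemma 2.2(3), the likelihood ratio is $\prod(1+x_k)$, where $x_k=\Delta_k\ell_k+q_k$ and $\ell_k=\ell(a_k,a_k+N_k)$.

For part 1, let $\tau_h=\lfloor\lambda T\rfloor+\lfloor hT^{1/4}\rfloor$, and take $\tau=\tau_0$ and $\tau'=\tau_h$. The differences $T^{1/4}\Delta_k-hrc_k$ are bounded, and they tend to zero uniformly for $k\le L\sqrt T$. Since $J(a_k)\le C\min(1,T/k^2)$,

$$\sum_k(\Delta_k-hrT^{-1/4}c_k)^2J(a_k)\to0 .\tag{3.15}$$

Lemma A.1(2) now gives $\sum\Delta_k^2J(a_k)\to h^2\mathcal I$, while $\sum\Delta_k^4\to0$ by (3.14). Independence and the moment bounds of Lemma 2.2 imply

$$\sum q_k=o_p(1),\qquad\sum q_k^2=o_p(1),\qquad \max|x_k|=o_p(1),\qquad \sum x_k^2\xrightarrow{p}h^2\mathcal I .$$

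Lyapunov's theorem applies to $\sum\Delta_k\ell_k$. Expanding the logarithm and using (3.15), we get

$$\log\frac{dP_{\tau_h}}{dP_{\tau_0}}=h\,\Xi_T-\frac{h^2\mathcal I}2+o_p(1),\qquad \Xi_T=rT^{-1/4}\sum_kc_k\ell_k\xrightarrow{d}\mathcal N(0,\mathcal I).$$

This is local asymptotic normality, and $T^{3/4}(\tau_h-\tau_0)/T\to h$. Under these two conditions, the Hájek-Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that

$$\sup_{F\text{ finite}}\liminf_T\max_{h\in F}E_{\tau_h}w\big(T^{3/4}(\lambda_T^*-\tau_h/T)\big)\ge Ew(Z/\sqrt{\mathcal I}).$$

This proves the inequality. Equality for $\hat\lambda$ follows by applying Theorem 3.2 along a sequence of maximizing values of $\tau$.

For part 2, take $\tau=\lfloor T/2\rfloor$ and $\tau'=\tau-\lceil2cT^{1/3}\rceil$. For even $k$ we have $|a_k|\le CT^{-1/2}$. For odd $k$ we have $\sin\pi ku=\pm\cos\pi k(1/2-u)$, so $|\Delta_k|\le C\sqrt T\,k^{-1}\min(1,k^2\delta^2)$. Therefore

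$$\sum Ex_k^2\le C\delta+CT^2\sum_k\min(k^{-4},\delta^4)+CT^2\delta^3\le Cc^3+o(1).$$

The chi-square divergence is at most $\exp(Cc^3+o(1))-1$. For small $c$, the total variation distance between $P_\tau$ and $P_{\tau'}$ is thus at most $1/2$. Under one of the two laws, any estimator then errs by at least $\delta/2\ge cT^{-2/3}$ with probability at least $1/4$. □

***Remarks.***

1. The class (C1) contains the Gaussian model with $\mu=\sigma=1$. Hence $T^{3/4}$ and $T^{2/3}$ are the minimax rates over the two classes in Theorem 3.1.
2. Theorem 3.1 and the first assertion of Theorem 3.2 cover $t_3$ errors. TFJ used these in simulations, but their moment assumption excludes them.
3. If $\sigma_B=\sigma_A$, then (3.9) shows that $\{\tilde r^2T\sum_{\mathcal K}\tilde c_k^2J(\tilde a_k)\}^{1/2}(\hat\lambda-\lambda_T)$ is asymptotically standard normal. Confidence intervals therefore need no knowledge of whether $\lambda$ is rational.
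4. At fixed unequal variances we prove the rate and the limit law, but we do not claim a matching local lower bound.

## 4. Comparison with least squares

The estimator $(\check\sigma^2,\check\mu^2,\check\lambda)$ of TFJ minimizes

$$S_T(x,y,u)=\sum_{1\le k\le T/2}\{I_k-x-y\,b_k(u)^2\}^2$$

over $[0,\infty)^2\times(0,1/2)$. In Gaussian white noise, (2.3) gives $\operatorname{Var}I_k=\sigma^4+2\sigma^2\mu^2b_k^2$ for $k<T/2$. The second term is missing from the proof of their Theorem 3.2, and it determines the limit. Put

$$\beta_k=\frac{\sin\pi k\lambda}{\pi k},\qquad \gamma_k=\big(\beta_k^2,\ 2\mu^2\beta_k\cos\pi k\lambda\big)',\qquad \Gamma=\sum_{k\ge1}\gamma_k\gamma_k',$$

$$\Omega=2\mu^2\sigma^2\sum_{k,l\ge1}\beta_k\beta_l\{\rho(k-l)+\rho(k+l)\}\gamma_k\gamma_l' .$$

**Proposition 4.1.** *Assume (C2) in the independent case, with finite fourth moments. Then $\Gamma$ and $\Omega$ are positive definite, a minimizer exists with probability tending to one, and*

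$$\sqrt T(\check\mu^2-\mu^2,\ \check\lambda-\lambda)'\xrightarrow{d}\mathcal N(0,\Gamma^{-1}\Omega\Gamma^{-1}).$$

**Proof.** Write $\vartheta=(y,u)$, $\vartheta_T=(\mu^2,\lambda_T)$ and $g_k(\vartheta)=y\,b_k(u)^2/T$. By (2.3), $S_T(0,\vartheta_T)=O_p(T)$. Uniformly over the set where $S_T(x,\vartheta)\le S_T(0,\vartheta_T)$, we therefore have

$$\sum_k\{x+Tg_k(\vartheta)-Tg_k(\vartheta_T)\}^2=O_p(T).$$

As $g_k\ge0$, the terms with $k\ge T/4$ give $x=O_p(1)$. The terms $k=1,2$ then give $y\sin^2\pi ku=\mu^2\sin^2\pi k\lambda_T+O_p(T^{-1/2})$. As in Lemma 3.1(1), $\vartheta-\vartheta_T=O_p(T^{-1/2})$. With probability tending to one, a minimizer thus exists and its component $\check\vartheta$ is interior.

Near $(\mu^2,\lambda)$ we have $|\nabla g_k|\le C/k$. For each $k$, $\nabla g_k(\vartheta)\to\gamma_k$ as $T\to\infty$ and $\vartheta\to(\mu^2,\lambda)$. The normal equations and dominated convergence give

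$$(\Gamma+o_p(1))\sqrt T(\check\vartheta-\vartheta_T)=2\mu\bar\sigma\sum_k\nabla g_k(\check\vartheta)\frac{b_k}{\sqrt T}\operatorname{Re}N_k+O_p\Big(\frac{\log T}{\sqrt T}\Big).$$

The $k$th summand is bounded by $C|N_k|/k^2$. Truncation and the Lindeberg theorem for finitely many $N_k$ show that the right side converges to $\mathcal N(0,\Omega)$.

By (2.1), $\Omega\ge2\mu^2\min_s\sigma_s^2\sum_k\beta_k^2\gamma_k\gamma_k'$. Now $\beta_1\beta_2\ne0$, and $\gamma_1,\gamma_2$ are linearly independent because $\cot\pi\lambda-2\cot2\pi\lambda=\tan\pi\lambda\ne0$. Both matrices are therefore positive definite. □

Thus $T(\check\mu^2-\mu^2)$ and $T(\check\lambda-\lambda)$ are not tight, and Theorem 3.2 of TFJ fails as stated. The error of $\hat\lambda$ is smaller than that of $\check\lambda$ by a factor of order $T^{1/4}$.

## Appendix

Assume (C2). Let $N_k^*$ be $N_k$ computed from standard normal innovations, and for $k\in\mathcal K$ set

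$$G_k=\frac{\operatorname{Re}N_k^*}{\sqrt{1+\rho_T(2k)}}+i\,\frac{\operatorname{Im}N_k^*}{\sqrt{1-\rho_T(2k)}} .$$

Each $G_k$ is standard complex normal, and $E|G_k-N_k^*|\le C/k$. For nonrandom real functions $f_k$ with $Ef_k(N)=0$, which may depend on $T$, define

$$\mathcal V_T(f)=\operatorname{Var}\Big(T^{-1/4}\sum_{\mathcal K}f_k(G_k)\Big),\qquad \|f\|_T^2=T^{-1/2}\sum_{\mathcal K}Ef_k(N)^2 .$$

The first lemma uses Hermite expansions in the manner of Breuer and Major (1983). Its first part is an eigenvalue bound of the kind studied by Guo and Zhang (2022).

**Lemma A.1.**

1. *Let $\kappa_-$ and $\kappa_+$ be the two bounds in (3.7). Uniformly over square integrable families,*

$$(\kappa_--o(1))\|f\|_T^2\le\mathcal V_T(f)\le(\kappa_++o(1))\|f\|_T^2 .$$

2. *For $f_k(z)=c_k\ell(a_k,a_k+z)$, we have $\|f\|_T^2=T^{-1/2}\sum_{\mathcal K}c_k^2J(a_k)\to\mathcal I/r^2$. The sum over all $k<T/2$ has the same limit. Moreover, $\kappa=\lim\mathcal V_T(f)/\|f\|_T^2$ exists.*

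**Proof.** Expand $f_k(z)=\sum h_k^{\alpha\beta}H_\alpha(\sqrt2\operatorname{Re}z)H_\beta(\sqrt2\operatorname{Im}z)$ in orthonormal Hermite polynomials. Let $P^+$ and $P^-$ be the correlation matrices obtained from (2.1) on $\mathcal K$. Then

$$\mathcal V_T(f)=\sum_{\alpha+\beta\ge1}T^{-1/2}\sum_{k,l}h_k^{\alpha\beta}h_l^{\alpha\beta}(P_{kl}^+)^\alpha(P_{kl}^-)^\beta .\tag{A.1}$$

The eigenvalues of $P^\pm$ lie in $[\kappa_--o(1),\kappa_++o(1)]$. By Schur's product theorem, entrywise multiplication by a correlation matrix preserves such bounds. This proves part 1.

For part 2, let $\nu$ be the uniform distribution on the closure of $\{\pi k\lambda\}$ modulo $2\pi$. Let $h(\theta,x)$ be continuous, $2\pi$-periodic in $\theta$, and compactly supported in $0<x<\infty$. Equidistribution, or periodicity when $\lambda$ is rational, gives

$$T^{-1/2}\sum_kh(\pi k\lambda,k/\sqrt T)\to\iint h\,d\nu\,dx .\tag{A.2}$$

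Since $J(a_k)\le C\min(1,T/k^2)$, the indices with $k/\sqrt T\notin[\delta,1/\delta]$ contribute at most $C\delta$ to the normalized sums in part 2. For the other indices put $\theta=\pi k\lambda$ and $x=k/\sqrt T$. Then $c_k-\cos\theta\to0$ and $a_k-r\sin\theta/(\pi x)\to0$ uniformly. Both sums therefore converge to

$$\iint\cos^2\theta\ J\Big(\frac{r\sin\theta}{\pi x}\Big)\,d\nu\,dx=\frac{\mathcal I}{r^2},$$

where we substituted $a=r|\sin\theta|/(\pi x)$.

It remains to prove that $\mathcal V_T(f)$ converges. By part 1, it suffices to do so for families that approximate $f$ arbitrarily well in $\limsup\|\cdot\|_T$. Replace $c_k$ and $a_k$ by the expressions just given, cut off smoothly in $x$, truncate the Hermite series, and take Fejér means in $\theta$. The last two approximations converge uniformly in $L^2$, because $(\theta,x)$ ranges over a compact set and enters continuously.

We are left with finitely many coefficients $h_k^{\alpha\beta}=h^{\alpha\beta}(\pi k\lambda,k/\sqrt T)$. Each $h^{\alpha\beta}$ is a trigonometric polynomial in $\theta$ with coefficients in $C_c^1(0,\infty)$. We have $h^{01}=0$, since $\ell(a,a+z)$ is even in $\operatorname{Im}z$. Also $h^{10}$ is even in $\theta$, since by Lemma 2.2 it arises from $2^{-1/2}\cos\theta\,J(r\sin\theta/(\pi x))$.

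Consider first the terms of (A.1) with $\alpha+\beta\ge2$. We have $|P_{kl}^\pm|\le C/(1+|k-l|)$, and $P^\pm_{k,k+j}\to\rho(j)$ uniformly in $k$ for fixed $j$. The sum over each diagonal converges by (A.2), and dominated convergence applies to the sum over $j$.

For the term $(1,0)$, write $h^{10}(\theta,x)=\sum_jw_j(x)\cos j\theta$. Removing the factors $(1+\rho_T(2k))^{-1/2}$ costs $o(1)$, because the matrices (2.1) have bounded norm. By (2.2), replacing $\rho_T$ by $\rho$ costs $O(T^{-1/4})$. The term becomes

$$\frac1{2\sqrt T}\int_{-1/2}^{1/2}v(y)\Big\{\sum_j\sum_\pm W_j(y\pm j\lambda/2)\Big\}^2dy,\qquad W_j(y)=\sum_kw_j(k/\sqrt T)\cos2\pi ky .$$

The functions $W_j$ are even. Summation by parts gives $|W_j(y)|\le C/|y|$ for $|y|\le1/2$, and Parseval's identity gives $T^{-1/2}\int W_jW_{j'}\to\frac12\int w_jw_{j'}$.

After expanding the square, we must treat the integrals $T^{-1/2}\int v(y)W_j(y-y_1)W_{j'}(y-y_2)\,dy$. If $y_1\ne y_2$ modulo 1, one of the two $W$ factors is bounded at each $y$, so the expression is $O(T^{-1/4})$. If $y_1=y_2$, only a neighbourhood of $y_1$ contributes. By evenness, and because $v$ is a step function, the limit is $\frac14\{v(y_1-)+v(y_1+)\}\int w_jw_{j'}$. Hence (A.1) converges. □

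The second lemma combines Lindeberg's replacement method with the following result of Chatterjee (2009, Theorem 2.2). Let $W=g(\mathbf Z)$ have a finite fourth moment, where $g\in C^2$ and $\mathbf Z\sim\mathcal N(0,\Sigma)$. The total variation distance from $W$ to the normal law with the same mean and variance is at most

$$2\sqrt5\,\|\Sigma\|^{3/2}\,(E\|\nabla g(\mathbf Z)\|^4)^{1/4}\,(E\|\nabla^2g(\mathbf Z)\|^4)^{1/4}\big/\operatorname{Var}W,\tag{A.3}$$

where the matrix norms are operator norms.

**Lemma A.2.** *Suppose that $E|\varepsilon_{s,0}|^p<\infty$, $s=B,A$, for some $p\in(8/3,3]$.*

1. *$P(\max_{\mathcal K}|N_k|>L)\to0$.*
2. *Suppose that $f_k\in C^3$, $Ef_k(N)=0$, $|\nabla^jf_k(z)|\le(L+|z|)^C$ for $0\le j\le3$, and $\mathcal V_T(f)\to\mathcal V<\infty$. On segment $s$ let $\eta_t=\eta_s(\varepsilon_t)$, where the function $\eta_s$ is fixed, $E\eta_t=0$ and $E\eta_t^2<\infty$. Then $T^{-1/4}\sum_{\mathcal K}f_k(N_k)$ and $T^{-1/2}\sum\eta_t$ converge jointly to independent centred normal variables. Their variances are $\mathcal V$ and $\lim T^{-1}\sum E\eta_t^2$.*

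**Proof.** With probability tending to one, all $|\varepsilon_t|\le T^{1/p}$. Centring the variables truncated at this level changes each $N_k$ by $O(T^{1/p-1/2})$. Bernstein's inequality bounds the probability that the centred sum exceeds $L/2$ in modulus by $4\exp(-L^2/C)$. A union bound proves part 1.

For part 2, let $\chi$ be smooth, compactly supported and equal to 1 on the unit disc. By part 1 we may replace $f_k(z)$ by $f_k^\circ(z)=f_k(z)\chi(z/L)$. The derivatives of $f_k^\circ$ up to order three are bounded by $L^C$. Regard $F=T^{-1/4}\sum f_k^\circ(N_k)$ as a function of $(\varepsilon_0,\dots,\varepsilon_{T-1})$. Everywhere,

$$|\partial_t^jF|\le M_j:=L^CT^{1/4-j/2}\quad(j=1,2,3),\qquad \|\nabla F\|\le L^C.\tag{A.4}$$

The gradient bound holds because the linear map from the innovations to $(N_k)$ has bounded norm. Since $f$ and $\eta$ can be rescaled, the Cramér-Wold device reduces the problem to the limit of $W=F+T^{-1/2}\sum\eta_t$.

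*Replacement by Gaussian variables.* Let $(\varepsilon_t^*,\eta_t^*)$ be independent centred Gaussian pairs with the same covariances as $(\varepsilon_t,\eta_t)$, independent of the original pairs. Form $W_u$ by using, independently for each $t$, the original pair with probability $u$ and the Gaussian pair otherwise. Then $\frac d{du}Ee^{iW_u}$ is the sum over $t$ of the differences between the expectations under the two choices at $t$.

With the other pairs fixed and the $t$th pair set to $(x,y)$, Taylor's formula gives

$$W_u=W^{(t)}+\alpha+\beta+e,\qquad \alpha=D_tx+y/\sqrt T,\qquad \beta=D_t'x^2/2 .$$

Here $W^{(t)}$, $D_t$ and $D_t'$ are the values of $W_u$, $\partial_tF$ and $\partial_t^2F$ at $x=y=0$. The remainder satisfies

$$|e|\le\min(M_2x^2,M_3|x|^3)\le M_2^{3-p}M_3^{p-2}|x|^p .$$

Put $\varphi(\alpha)=\min(\alpha^2,|\alpha|^p)$. Then

$$\big|e^{i(\alpha+\beta)}-(1+i\alpha-\alpha^2/2+i\beta)\big|\le C\{\varphi(\alpha)+|\beta|^{p/2}\}.$$

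Indeed, the difference is the sum of $e^{i\alpha}(e^{i\beta}-1-i\beta)$, $e^{i\alpha}-1-i\alpha+\alpha^2/2$ and $i\beta(e^{i\alpha}-1)$. The last term is at most $2|\beta|\min(1,|\alpha|)^{p-2}$ in modulus, and Young's inequality applies.

The approximating polynomial is quadratic in $(x,y)$, so its expectation is the same under both choices. Since $\varphi(\alpha_1+\alpha_2)\le8\{\varphi(\alpha_1)+\varphi(\alpha_2)\}$, the derivative $\frac d{du}Ee^{iW_u}$ is bounded by a constant times

$$\sum_tE|D_t|^p+TM_2^{p/2}+TM_2^{3-p}M_3^{p-2}+\sum_tE\{\varphi(\eta_t/\sqrt T)+\varphi(\eta_t^*/\sqrt T)\}.$$

Compare $D_t$ with $\partial_tF$ at the actual mixed sample. By (A.4), $\sum ED_t^2\le L^C+2TM_2^2$, so the first term is at most $L^CM_1^{p-2}$. The next two are at most $L^CT^{1-3p/8}$ and $L^CT^{5/4-p/2}$. The last tends to zero by dominated convergence. All four vanish uniformly in $u$, so we may pass to the Gaussian pairs.

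*The Gaussian case.* Replacing $N_k^*$ by $G_k$ costs at most $L^CT^{-1/4}\sum_{\mathcal K}k^{-1}=o(1)$ in $L^1$. We are left with

$$W^*=T^{-1/4}\sum_{\mathcal K}f_k^\circ(G_k)+\zeta,\qquad \zeta=T^{-1/2}\sum_t\eta_t^* .$$

Since $P(|N|>L)=e^{-L^2}$, the first term has mean $o(1)$ and variance $\mathcal V+o(1)$. The products $\sigma_tE\varepsilon_t\eta_t$ are constant on each segment, so geometric summation gives $|EG_k\zeta|\le C/k$. By Gaussian integration by parts, the covariance of the two terms is at most $L^CT^{-1/4}\sum_{\mathcal K}k^{-1}=o(1)$ in absolute value. Thus $\operatorname{Var}W^*$ converges to the sum of the two stated variances.

If this sum is zero, Chebyshev's inequality finishes the proof. Otherwise apply (A.3) to the Gaussian vector $((G_k),\zeta)$. Its covariance matrix has bounded norm, the gradient of $W^*$ has norm at most $L^C$, and the Hessian is block diagonal with norm at most $L^CT^{-1/4}$. The bound (A.3) therefore tends to zero. □
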